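\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{alg}{Algorithm}

\newcommand{\mypar}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\round}{\texttt{round}}
\newcommand{\select}{\texttt{select}}

\title{Fair and Useful Cohort Selection with One Reservoir}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fair classifier does not by itself tell us how to fill a fixed number of
places fairly. Bairaktari, Langton, Nguyen, Smedemark-Margulies, and
Ullman~\cite{BLNSU} showed how to choose $k$ candidates so that the fairness of
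their scores is preserved and either linear or ratio utility is maximized, both
offline and online. For linear utility, their online guarantees of fairness and
optimality are approximate. We give a short, self-contained proof of all four
results, in which a single online algorithm serves both utilities. The proof
also gives better bounds. Fairness is always exact, optimal ratio utility needs
only $k+1$ pending candidates, and linear utility within $k\varepsilon$ of
optimal needs only $k+\lceil 1/\varepsilon\rceil$.
\end{abstract}

\section{Introduction}

Individual fairness~\cite{DHPRZ} asks that people who are alike for the purposes
of a task have nearly the same chance of a good outcome. Dwork and
Ilvento~\cite{DI} observed that this property can be lost when fair decisions
are combined, for example when exactly $k$ of $n$ candidates must be chosen.
This is the \emph{fair cohort selection problem}. Bairaktari et al.~\cite{BLNSU}
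asked for the most useful of its solutions, in the following model.

\mypar{Preserving Fairness.} A classifier supplies scores
$s_1,\dots,s_n\in[0,1]$ that are fair for a metric we cannot see. To inherit
this guarantee, the probabilities $p_i$ with which candidates enter the cohort
must obey
\begin{equation}\label{eq:fair}
|p_i-p_j|\le |s_i-s_j|\qquad\text{for all } i,j.
\end{equation}

\mypar{Linear and Ratio Utilities.} If the scores measure the candidates' value,
the objective is the \emph{linear utility} $\sum_i p_is_i$. If the values are
unknown, the objective is the \emph{ratio utility} $\min_i p_i/s_i$, the
fraction of the classifier's expected value that is retained in the worst case.

\medskip
The main result of~\cite{BLNSU} has four parts, one for each utility in each of
two settings.\footnote{They are Theorems 3.1, 3.2, 4.1, and 4.2 there. Our
comparisons refer to the arXiv version dated April 2022.} We prove all four,
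with polynomial-time algorithms that always return exactly $k$ candidates.

\mypar{Offline Setting.} When all scores are available at the start, either
utility can be maximized subject to~\eqref{eq:fair}
(Theorems~\ref{thm:linoff} and~\ref{thm:ratoff}).

\mypar{Online Setting.} When candidates arrive in a stream, we want few of them
to be waiting for a decision. Theorems~\ref{thm:linon} and~\ref{thm:raton}
imply the earlier guarantees and sharpen them as follows, for every
$\varepsilon\in(0,1]$.

\begin{center}
\begin{tabular}{llccc}
\hline
Utility & Source & Error in \eqref{eq:fair} & Utility lost & Pending candidates\\
\hline
Linear & \cite{BLNSU} & $\varepsilon$ & $k(\varepsilon+2\sqrt\varepsilon)$
       & $2k+\lceil1/\varepsilon\rceil+1$\\
       & Theorem~\ref{thm:linon} & $0$ & $k\varepsilon$
       & $k+\lceil1/\varepsilon\rceil$\\
Ratio  & \cite{BLNSU} & $0$ & $0$ & $O(k)$\\
       & Theorem~\ref{thm:raton} & $0$ & $0$ & $k+1$\\
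\hline
\end{tabular}
\end{center}

\subsection{Techniques}

\mypar{Offline Setting.} We use the optimal probabilities found
in~\cite{BLNSU}, which either rescale the scores or shift them and clip to
$[0,1]$. One chain of inequalities shows that any fair competitor of the shifted
vector must move probability from higher scores to lower ones. This fact serves
both utilities.

\mypar{Online Setting.} Each candidate carries a random weight $x_i$ of mean $1$,
and is finally selected with conditional probability $x_ip_i$. We need most
weights to vanish, and we need $\sum_i x_ip_i=k$ although $p$ depends on future
arrivals. Suppose that, apart from being capped at $1$, $p_i$ will be $f(s_i)$
for some function $f$ in a known space of small dimension. Then we can preserve
$\sum_i x_if(s_i)$ for \emph{every} $f$ in that space. This imposes only a few
linear equations, so rounding leaves few nonzero weights.

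To obtain such a space, we allow shifts only by multiples of $1/m$ and
interpolate between consecutive shifts. This keeps fairness exact and costs at
most $k/m$ in linear utility. For $m=1$, the interpolated rule turns out to be
exactly the optimal rule for ratio utility.

Three parts of the proof in~\cite{BLNSU} thereby become unnecessary. The first
is the separate online algorithm for ratio utility, with its three lists and its
change of regime when the total score reaches $k$. The second is the analysis of
how the optimal shift reacts to perturbed scores, since we never perturb them.
The third is the case-by-case comparison of online and offline executions, which
is replaced by the identity~\eqref{eq:total}.

\subsection{Related Work}

\mypar{Cohort Selection.} The closest work is~\cite{BLNSU}, and we know of no
other proof of its four theorems. Besides the optimal probabilities, we borrow
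three ingredients of its online algorithm for linear utility: a grid, weights of
mean one, and the fact that probabilities only fall as candidates arrive. Our
Lemma~\ref{lem:cross} condenses a comparison made in its offline proof.
Goldberg, Fanti, and Shah~\cite{GFS} recently studied the stability of the
shift-and-clip rule, and refer to~\cite{BLNSU} for its optimality.

\mypar{Rounding and Stream Sampling.} Our rounding lemma is the flight phase of
the cube method of Deville and Till\'e~\cite{DT}, a randomized form of the
argument of Beck and Fiala~\cite{BF}. Reservoirs with unequal probabilities go
back to Chao~\cite{Chao}; see also Cohen et al.~\cite{CDKLT}.
Till\'e~\cite{Tille} extended them to samples balanced by linear equations, and
Nasser, Jubran, and Feldman~\cite{NJF} maintain sparse weights on a stream using
Carath\'eodory's theorem. Our sampler is a variant of these methods, and we claim
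no novelty for balanced sampling itself. Our contribution is the interpolated
rule, which lets one such sampler solve both online problems. None of the proofs
below relies on a cited result.

\section{Preliminaries}

\subsection{Models}

Fix integers $1\le k\le n$ and scores $s_1,\dots,s_n\in[0,1]$. We write
$y_+=\max\{y,0\}$ and compare vectors coordinatewise.

\begin{defn}[Fair Vector]
A vector $p\in[0,1]^n$ is \emph{fair} if it has sum $k$ and
satisfies~\eqref{eq:fair}. An algorithm \emph{preserves fairness} if it always
selects exactly $k$ candidates and its vector of selection probabilities is fair.
\end{defn}

If $|s_i-s_j|\le\mathcal D(i,j)$ for a metric $\mathcal D$, then such an
algorithm has $|p_i-p_j|\le\mathcal D(i,j)$. Hence each of our algorithms is
individually fair whenever the classifier is.

\begin{defn}[Utilities]
The \emph{linear utility} of $p$ is $\sum_i p_is_i$, and $\OPT$ is its maximum
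over fair vectors. The \emph{ratio utility} of $p$ is $\min_{i:s_i>0}p_i/s_i$.
\end{defn}

When discussing ratio utility we assume that some score is positive; otherwise
there is only one fair vector.

An \emph{online} algorithm reads a fixed sequence of scores without knowing $n$.
It may irrevocably reject candidates after each arrival, and it names the cohort
when the stream ends. Candidates who have arrived and have not been rejected are
\emph{pending}. We count them after each arrival has been processed. Arithmetic
operations and biased coin flips take unit time.

\subsection{Dependent Rounding}

All our randomness comes from one standard procedure, whose short proof is in
Appendix~\ref{app:round}.

\begin{lemma}\label{lem:round}
Let $Q=\{x\in\R^t: Ax=a,\ 0\le x\le u\}$ be bounded, where $A$ has $d$ rows and
$u\in(0,\infty]^t$. Given $x\in Q$, a polynomial-time procedure $\round(x,Q)$
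returns a random $X\in Q$ such that $\E[X]=x$, zero coordinates stay zero, and at
most $d$ indices satisfy $0<X_i<u_i$.
\end{lemma}

\begin{cor}\label{cor:select}
Given $z\in[0,1]^n$ with sum $k$, a polynomial-time procedure $\select(z)$
returns exactly $k$ candidates, including each $i$ with probability $z_i$.
\end{cor}

\begin{proof}
Round $z$ within $\{x\in[0,1]^n:\sum_i x_i=k\}$. At most one coordinate of the
result is fractional. The sum is an integer, so none is. Return the coordinates
equal to $1$.
\end{proof}

\section{Linear Utility}

\subsection{Offline Cohort Selection}

For a shift $c\in\R$, define $w(c)\in[0,1]^n$ by
\[
w_i(c)=\min\{1,(s_i+c)_+\}.
\]
Each coordinate is continuous and nondecreasing in $c$, and the sum rises from
$0$ at $c=-1$ to $n$ at $c=1$. So exactly one vector of this form has sum $k$;
call it $p^*=w(c^*)$. It is fair because clipping does not increase distances.
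It can be computed in polynomial time because the sum is piecewise linear in $c$
with at most $2n$ breakpoints.

\begin{lemma}\label{lem:cross}
Let $q$ be fair. If $q_i<p^*_i$ and $q_j>p^*_j$, then $s_j<s_i$.
\end{lemma}

\begin{proof}
Since $p^*_i>0$, we have $p^*_i\le s_i+c^*$. Since $p^*_j<1$, we have
$p^*_j\ge s_j+c^*$. Therefore
\[
s_j-s_i\le p^*_j-p^*_i<q_j-q_i\le|s_j-s_i|,
\]
which forces $s_j-s_i<0$.
\end{proof}

\begin{theorem}\label{thm:linoff}
The algorithm $\select(p^*)$ preserves fairness and has linear utility $\OPT$.
\end{theorem}

\begin{proof}
Let $q\ne p^*$ be fair. The two vectors have the same sum, so $q_i<p^*_i$ for
some $i$. Let $\tau$ be the smallest score of such a candidate. By
Lemma~\ref{lem:cross}, $(p^*_i-q_i)(s_i-\tau)\ge0$ for every $i$. Summing over
$i$ cancels $\tau$ and gives $\sum_i p^*_is_i\ge\sum_i q_is_i$.
\end{proof}

\subsection{Online Cohort Selection}

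Fix an integer $m\ge1$ and put $\delta=1/m$. Write a shift as
$c=b+\theta\delta$, with $b\in\delta\mathbb Z$ and $\theta\in[0,1)$, and for
$y\in[0,1]$ define
\begin{equation}\label{eq:rule}
f_c(y)=(1-\theta)\,(y+b)_+ +\theta\,(y+b+\delta)_+,
\qquad g_c(y)=\min\{1,f_c(y)\}.
\end{equation}
Let $V$ be the space of continuous functions on $[0,1]$ that are affine between
consecutive multiples of $\delta$. It has dimension $m+1$, and it contains the
constants and every $f_c$.

The value $g_c(y)$ is continuous and nondecreasing in $c$, with $g_{-1}=0$ and
$g_1=1$. So for each time $t\ge k$ there is a least $c_t\in[-1,1]$ with
$\sum_{i\le t}g_{c_t}(s_i)=k$. Our target probabilities at time $t$ are
\[
p^t_i=g_{c_t}(s_i)\qquad(i\le t).
\]
An arrival adds a nonnegative term to the sum, so $c_{t+1}\le c_t$, and hence
\begin{equation}\label{eq:mono}
p^{t+1}_i\le p^t_i\qquad(i\le t).
\end{equation}
We first check that the final targets are fair and nearly optimal.

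\begin{lemma}\label{lem:loss}
The vector $p=p^n$ is fair, and $\sum_i p_is_i\ge\OPT-k\delta$.
\end{lemma}

\begin{proof}
Fairness holds because each $g_c$ is $1$-Lipschitz. Choose $b\in\delta\mathbb Z$
with $b\le c_n<b+\delta$. Then $w(b)\le p\le w(b+\delta)$. The sum of $w(c)$
therefore equals $k$ for some $c\in[b,b+\delta]$, so also
$w(b)\le p^*\le w(b+\delta)$. We claim that for every $i$,
\begin{equation}\label{eq:loss}
(p^*_i-p_i)(s_i+b)\le\delta p_i .
\end{equation}
If $s_i+b\in[0,1]$, use $p^*_i-p_i\le\delta$ and $s_i+b=w_i(b)\le p_i$.
If $s_i+b\in[-\delta,0)$, use $p_i-p^*_i\le p_i$ and $|s_i+b|\le\delta$.
Otherwise $w_i(b)=w_i(b+\delta)$, and the left side is zero.
Summing~\eqref{eq:loss} over $i$ cancels $b$ and gives
$\sum_i(p^*_i-p_i)s_i\le k\delta$. Now apply Theorem~\ref{thm:linoff}.
\end{proof}

To realize the targets, we keep a vector of weights in
\[
Q_t=\Bigl\{x\in\R^t:\ 0\le x_i\le 1/p^t_i\ \text{ for all } i,\quad
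\sum_{i\le t}(x_i-1)f(s_i)=0\ \text{ for all } f\in V\Bigr\},
\]
where $1/0=\infty$. This set depends only on the scores, and not on any random
choices. It is bounded, because $f=1$ gives $\sum_i x_i=t$. Imposing the
equations on a basis of $V$, we see that Lemma~\ref{lem:round} applies with
$d=m+1$.

\begin{alg}[Online Cohort Selection with Parameter $m$]\label{alg:online}
\leavevmode
\begin{enumerate}
\item Give each of the first $k$ candidates weight $x_i=1$.
\item When candidate $t>k$ arrives, append $x_t=1$ and set
      $x\gets\round(x,Q_t)$. Reject every candidate $i$ with $x_ip^t_i=0$.
\item When the stream ends, return $\select(x_1p^n_1,\dots,x_np^n_n)$.
\end{enumerate}
\end{alg}

\begin{theorem}\label{thm:linon}
Algorithm~\ref{alg:online} selects exactly $k$ candidates with selection
probabilities $p^n$, keeps at most $k+m$ candidates pending, and runs in time
polynomial in $n$ and $m$. In particular, for $m=\lceil1/\varepsilon\rceil$ it
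preserves fairness and has linear utility at least $\OPT-k\varepsilon$.
\end{theorem}

\begin{proof}
After each time $t\ge k$ we have $x\in Q_t$ and $\E[x_i]=1$ for all $i\le t$.
This is clear for $t=k$. For $t>k$, appending a $1$ to a point of $Q_{t-1}$ gives
a point of $Q_t$, since the equations gain a zero term and the upper bounds only
loosen, by~\eqref{eq:mono}. Rounding then preserves both properties.

Put $z_i=x_ip^t_i\in[0,1]$. If $p^t_i=1$, then $x_i$ is at most $1$ and has mean
$1$, so $x_i=1$. For every other $i$ we have $p^t_i=f_{c_t}(s_i)$. Since
$f_{c_t}\in V$,
\begin{equation}\label{eq:total}
\sum_{i\le t}z_i-k=\sum_{i\le t}(x_i-1)\,p^t_i
=\sum_{i\le t}(x_i-1)\,f_{c_t}(s_i)=0 .
\end{equation}

A weight or a target that reaches zero stays zero, so the pending candidates are
exactly those with $z_i>0$. By Lemma~\ref{lem:round}, at most $m+1$ of the $z_i$
lie in $(0,1)$. By~\eqref{eq:total}, at most $k$ of them equal $1$, and at most
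$k-1$ do if any lies in $(0,1)$. So at most $k+m$ candidates are pending.

At time $n$, equation~\eqref{eq:total} lets us apply
Corollary~\ref{cor:select}. It returns $k$ pending candidates and includes $i$
with probability $\E[z_i]=p^n_i$. Lemma~\ref{lem:loss} gives the fairness and
utility claims. Finally, each arrival requires one call to $\round$ and the
computation of $c_t$ from a piecewise linear function with $O(t+m)$ breakpoints.
\end{proof}

\begin{remark}[Memory]
The algorithm need only store the at most $k+m+1$ nonzero weights and their
scores. Rounding ignores all other coordinates. Moreover, once $x_t=1$ has been
appended, the argument for~\eqref{eq:total} gives
$\sum_{i\le t}x_ig_c(s_i)=\sum_{i\le t}g_c(s_i)$ for all $c\le c_{t-1}$. So the
stored data determine $c_t$.
\end{remark}

\section{Ratio Utility}

\subsection{Offline Cohort Selection}

Let $S=\sum_i s_i$. Put $r=(k/S)\,s$ if $S\ge k$, and $r=p^*$ if $S<k$. In both
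cases $r$ is fair.

\begin{theorem}\label{thm:ratoff}
The algorithm $\select(r)$ preserves fairness and has optimal ratio utility.
\end{theorem}

\begin{proof}
Let $q$ be a fair vector with ratio utility $\rho$, so that $q\ge\rho s$. If
$S\ge k$, summing gives $\rho\le k/S$, which is the ratio utility of $r$.

If $S<k$, then $c^*>0$, so $r_i/s_i=\min\{1/s_i,\,1+c^*/s_i\}$ is smallest at a
candidate $j$ of highest score. We have $q_j\le r_j$, since otherwise $q_i<r_i$
for some $i$, and Lemma~\ref{lem:cross} would give $s_i>s_j$. Thus
$\rho\le r_j/s_j$, which is again the ratio utility of $r$.
\end{proof}

\subsection{Online Cohort Selection}

The algorithm for linear utility already solves this problem when run on its
coarsest grid.

\begin{theorem}\label{thm:raton}
With $m=1$, Algorithm~\ref{alg:online} preserves fairness, has optimal ratio
utility, and keeps at most $k+1$ candidates pending.
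\end{theorem}

\begin{proof}
For $m=1$, definition~\eqref{eq:rule} reads
\[
g_c(y)=
\begin{cases}
(1+c)\,y & \text{if } -1\le c\le0,\\
\min\{1,\,y+c\} & \text{if } 0\le c\le1.
\end{cases}
\]
If $S\ge k$, then $c_n\le0$, and $p^n$ is the multiple of $s$ with sum $k$. If
$S<k$, then $c_n>0$, and $p^n=w(c_n)=p^*$. So $p^n=r$, and
Theorems~\ref{thm:linon} and~\ref{thm:ratoff} finish the proof.
\end{proof}

\appendix
\section{Dependent Rounding}\label{app:round}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Call an index $i$ \emph{free} if $0<x_i<u_i$. While more than $d$ indices are
free, use Gaussian elimination to find $v\ne0$, supported on the free indices,
with $Av=0$. Since $Q$ is closed and bounded and $v$ moves only free coordinates,
$\{\lambda:x+\lambda v\in Q\}$ is an interval $[-\alpha,\beta]$ with
$0<\alpha,\beta<\infty$. Replace $x$ by $x+\beta v$ with probability
$\alpha/(\alpha+\beta)$, and by $x-\alpha v$ otherwise. The expected change is
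zero, some free coordinate reaches a bound, and coordinates that are not free
never move. So the process stops within $t$ steps, at a point with the required
properties.
\end{proof}

\end{document}
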